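# Asymptotically Sharp Safety Margins for Recurrent Tracking Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recurrent tracking function (RTF) requires the tracking error of a layered controller to contract at some instant in every window of length $\tau$. The safety theorem of Liu and Mallada also assumes an exponential bound on the error at all times. We determine what is lost without that bound. For every rate and horizon, we construct a closed loop with an RTF in which every trajectory eventually stays unsafe. We then find the worst-case violation as $\tau\to0$, for loops with a fixed Lipschitz constant, a regular barrier, and an RTF domain that allows the error to be reset. If errors starting at zero have $r$-th derivative bounded by $B$, with $r\ge2$, the violation is $(1+o(1))(C_h/\alpha)K_rB(\tau/2\pi)^r$. Here $K_r$ is the Favard constant, and $\alpha$ and $C_h$ are the barrier's rate and gradient bound. Under Cauchy estimates of radius $\sigma$, it is $\exp(-(2\pi+o(1))\sigma/\tau)$. For linear error dynamics with largest frequency $\omega$, the RTF implies the exponential bound when $\omega\tau<\pi$, and this threshold is sharp. At any horizon, it forces such a linear error to decay in all but one direction.

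## I. Introduction

Layered safety-critical control enforces a control barrier function (CBF) [2] on a reduced-order model (RoM) and asks the full-order model (FoM) to track the resulting velocity. Molnar et al. [3] proved that safety transfers when the velocity error $\dot e$ satisfies

$$\|\dot e(t)\|\le Me^{-\beta t}\|\dot e(0)\|,\qquad t\ge0, \tag{1}$$

with $\beta$ larger than the CBF rate $\alpha$. Their analysis and its extensions [4], [5] certify tracking by a Lyapunov inequality that holds at every instant.

Liu and Mallada [1] proposed a weaker certificate, the **Recurrent Tracking Function (RTF)**, which must decrease only once in every $\tau$ units of time. For functions of the full state, such conditions are known to give stability [6], [7], including exponential stability [8, Theorem 3]. An RTF, however, sees only part of the state. The safety proof in [1] keeps (1) as a standing hypothesis, and Appendix D of [1] notes that it is used independently of the RTF. Removing this hypothesis is the natural next step, since (1) already gives safety without any RTF [3, Remark 4].

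In this paper, we determine how far that step can be taken. The obstruction is that hidden states can move the error away from zero between returns. Under the regularity conditions in Assumptions 1 and 2, we prove the following.

1. **Unsafe recurrent tracking:** For every rate and horizon, a periodically forced double integrator has an RTF and no safe initial state.
2. **Sharp margins:** As $\tau\to0$ with the other constants fixed, we find the leading constant of the worst-case violation under an $r$-th derivative bound, and its exponent under an analytic bound. For the Euclidean norm, the first result also covers the RTF with an offset that [1] uses for disturbances.
3. **Linear error dynamics:** Hypothesis (1) is redundant below the threshold $\omega\tau=\pi$, and not in general at or above it. At every horizon, at most one direction of the error can fail to decay.

The bounds in [1], [3], [4] start from an assumed error envelope or Lyapunov inequality. Inter-sample margins such as [9] concern prescribed sampling times, whereas our return times depend on the unknown state. We know of no earlier sharp margin derived from an RTF alone. Our proofs combine Kolmogorov's comparison theorem [10] with a reset argument: applying the RTF to neighboring trajectories forces the error to sweep almost all of its recent range in every window.

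**Organization.** Section II sets up the problem, and Section III states the results. Section IV works out an example, and Section V lists open questions. Proofs are in the Appendix.

## II. Preliminaries and Problem Formulation

### A. Layered Control System

Let $z\in\mathbb R^n$ be the RoM state and $\dot z_s(z)$ the safe velocity. Write $q:=\dot e=\dot z-\dot z_s(z)$. We use closed-loop coordinates that include the error:

$$\dot x=F_{\rm cl}(x),\qquad x=(q,\eta)\in\mathbb R^n\times\mathbb R^{N-n}.$$

The vector $\eta$ contains $z$ and all hidden states. Norms are Euclidean.

### B. Recurrent Tracking Functions

**Definition 1 (RTF).** Let $D\subseteq\mathbb R^N$ be closed. A continuous $V:D\to\mathbb R$ with $a_1\|q\|\le V(x)\le a_2\|q\|$, where $a_1>0$, is an RTF with rate $\beta>0$, horizon $\tau>0$ and offset $\iota\ge0$ if every $x_0\in D$ has a time $t\in(0,\tau]$ with

$$x(t)\in D,\qquad e^{\beta t}\big(V(x(t))-\iota\big)\le V(x_0)-\iota. \tag{2}$$

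Whenever $\iota>0$, we restrict attention to $V=\|q\|$ and $a_1=a_2=1$.

The definition in [1] is the case $\iota=0$, $V=V(z,q)$ and $D=\{x:(z,q)\in S\}$ with $S$ compact. The offset is that of [1, Section III-D].

**Assumption 1 (Lipschitz Dynamics and Resets).** Trajectories from $D$ exist for all $t\ge0$, and $F_{\rm cl}$ is $L$-Lipschitz on their union $\mathcal R$. If $(q,\eta)\in\mathcal R$ and $\|q'\|\le\iota$, then $(q',\eta)\in D$.

For example, the reset condition holds if $D=\{z\in Z,\ \|q\|\le R\}$ with $R\ge\iota$, and $z(t)$ stays in $Z$.

**Assumption 2 (Regular Barrier).** The function $h$ is continuously differentiable. On $\mathcal R$ it satisfies $\nabla h^\top\dot z_s\ge-\alpha h$ and $\|\nabla h\|\le C_h$, where $0<\alpha<\beta$. Along trajectories from $D$, the map $t\mapsto\nabla h(z(t))$ is $\Lambda$-Lipschitz.

As in [1], [3], integration gives

$$e^{\alpha t}h(z(t))\ge h(z_0)+\int_0^te^{\alpha s}\nabla h(z(s))^\top q(s)\,ds. \tag{3}$$

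### C. Problem Statement

Call a trajectory **settled** if $x_0\in D$ and $\|q_0\|\le\iota$. The **ripple** $\mu$ is the supremum of $\|q(t)\|$ over settled trajectories and $t\ge0$. We consider two smoothness conditions, imposed only on settled trajectories.

- **(Sm)** For a given integer $r\ge2$, the derivative $q^{(r-1)}$ is $B$-Lipschitz in time.
- **(An)** The offset is zero, and $\|q^{(j)}(t)\|\le B\,j!\,\sigma^{-j}$ for all $j\ge0$ and $t\ge0$.

The certified initial set has the form used in [1], [3]:

$$S_V:=\{x\in D:V(x)\le\alpha_eh(z)\},\qquad 0<\alpha_e<\alpha_e^*:=\frac{a_1(\beta-\alpha)}{C_h}.$$

The coefficient in [1] is $\alpha_e=a_1\alpha_e^*/(a_2M)$.

**Problem.** Fix $\alpha,\beta,a_1,a_2,C_h,\Lambda,\alpha_e$, $B>0$, $L\ge\beta+1$, and either $r$ or $\sigma>0$. Find the supremum of $-h(z(t))$ over $t\ge0$, $x_0\in S_V$, and all closed loops and barriers that admit an RTF and satisfy Assumptions 1 and 2. We denote it by $\Delta_r(\tau,\iota)$ under (Sm) and by $\Delta_{\rm an}(\tau)$ under (An).

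### D. Euler Splines

Let $\varphi_r$ be the $r$-th periodic antiderivative of $\operatorname{sign}\sin2\pi t$ with mean zero. Its maximum is

$$\kappa_r:=\frac{K_r}{(2\pi)^r},\qquad K_r:=\frac4\pi\sum_{j\ge0}\frac{(-1)^{j(r+1)}}{(2j+1)^{r+1}}\in\Big[1,\frac\pi2\Big].$$

Let $\Phi$ be the translate of $\varphi_r+\kappa_r$ that vanishes at $0$. It is even and $1$-periodic, has mean $\kappa_r$, and satisfies $|\Phi^{(r)}|=1$ almost everywhere. It increases from $0$ to $2\kappa_r$ on $[0,\frac12]$, with positive derivative in the interior. Put $\Phi_P(t):=P^r\Phi(t/P)$ for $P>0$.

**Theorem 1 (Kolmogorov [10], [11]).** Let $g:\mathbb R\to\mathbb R$ be bounded, with $g^{(r-1)}$ Lipschitz.

(a) If $\|g^{(r)}\|_\infty\le1$ and $0\le g\le2\kappa_rP^r$, then $g(t)=\Phi_P(s)$ implies $|g'(t)|\le|\Phi_P'(s)|$.

(b) For $0<j<r$, we have $\|g^{(j)}\|_\infty\le\frac\pi2\|g\|_\infty^{1-j/r}\|g^{(r)}\|_\infty^{j/r}$.

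## III. Layered Safety from Recurrence Alone

### A. Unsafe Recurrent Tracking

Take the RoM $\dot z=v$, the barrier $h(z)=C_hz_1$ and the safe feedback $v=-\alpha z$. Let $\phi\not\equiv0$ be $\tau$-periodic, with Lipschitz derivative, minimum $0$ and mean $\bar\phi$. Consider the FoM and tracking controller

$$\ddot z=u-w(\theta)\mathbf e_1,\qquad\dot\theta=1,\qquad u=-\alpha\dot z-\beta(\dot z-v), \tag{4}$$

where $w:=\phi'+\beta(\phi+\iota)$ and $\mathbf e_1$ is the first unit vector. The hidden state $\theta$ can be read as the phase of a gait.

**Theorem 2 (An RTF Does Not Imply Safety).** Let $n\ge1$, $\beta>\alpha>0$, $\tau>0$ and $R>\iota\ge0$. Put

$$S:=\{(z,q):\|q\|\le R,\ \alpha\|z\|\le R+\max\phi\}.$$

For system (4), $V=\|q\|$ is an RTF over $D=\{x:(z,q)\in S\}$ with rate $\beta$, horizon $\tau$ and offset $\iota$. After rescaling $\theta$, Assumptions 1 and 2 hold with $L=\beta+1$ and $\Lambda=0$. Nevertheless, every trajectory satisfies

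$$\limsup_{t\to\infty}h(z(t))<0,\qquad\liminf_{t\to\infty}h(z(t))\le-\frac{C_h}{\alpha}(\iota+\bar\phi).$$

*Proof.* See Appendix A. ∎

**Remark 1 (Relation to [1]).** System (4) violates (1), so it does not contradict [1] under that paper's standing assumptions. It shows that Theorems 3 and 4 of [1] both fail without (1), for every choice of $\alpha_e$.

### B. Sharp Safety Margins

The ripple is the only obstruction to (1).

**Proposition 1 (Error Envelope).** Let $V$ be an RTF and let Assumptions 1 and 2 hold. For $x_0\in D$ and $t\ge0$,

$$\|q(t)\|\le\mu+e^{(L+\beta)\tau}e^{-\beta t}V(x_0)/a_1.$$

If $\alpha_e\le e^{-(L+\beta)\tau}\alpha_e^*$ and $x_0\in S_V$, then $h(z(t))\ge-C_h\mu/\alpha$ for all $t\ge0$. For $\iota=0$, bound (1) holds on $D$ for some $M$ if and only if $\mu=0$.

*Proof.* See Appendix B. ∎

Our main results show that system (4) is asymptotically the worst case.

**Theorem 3 (Finite Smoothness).** As $\tau\to0$, uniformly for $0\le\iota<B/(2\beta^r)$,

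$$\Delta_r(\tau,\iota)=(1+o(1))\,\frac{C_h}{\alpha}\left(\iota+K_rB\Big(\frac{\tau}{2\pi}\Big)^r\right).$$

For these offsets and every $\tau>0$,

$$\Delta_r(\tau,\iota)\ge\frac{C_h}{\alpha}\cdot\frac{\iota+\kappa_rB\tau^r}{1+2\kappa_r(\beta\tau)^r}. \tag{5}$$

Moreover, $\Delta_r(\tau,0)\le C_hB\tau^r/\alpha$ whenever $\alpha_e\le e^{-(L+\beta)\tau}\alpha_e^*$.

*Proof.* See Appendix C. ∎

**Theorem 4 (Analytic Errors).** We have

$$\lim_{\tau\to0}\tau\log\Delta_{\rm an}(\tau)=-2\pi\sigma.$$

Moreover, $\Delta_{\rm an}(\tau)\ge\frac{C_hB}{4\alpha}e^{-2\pi\sigma/\tau}$ whenever $\beta\tau\le2\pi$.

*Proof.* See Appendix D. ∎

These bounds do not depend on the number of hidden states.

**Remark 2 (Why $2\pi$ Appears).** For $\iota=0$, a settled error has a zero in every window. That fact alone does not give Theorem 3. With $\Omega=\pi+2/r$, the function

$$B(\tau/\Omega)^r\big(\sin(1/r)+\sin(\Omega t/\tau)\big)$$

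has such zeros and obeys the same derivative bound, but its mean exceeds $\kappa_rB\tau^r$ by a factor of order $2^r/r$. The reset argument excludes it, because each window must contain a full oscillation rather than half of one.

**Remark 3 (Envelopes Lose a Factor of Two).** For $\iota=0$, the example that proves (5) has $\mu\ge\max\phi=2\bar\phi$. Thus the usual estimate $C_h\mu/\alpha$ is asymptotically at least twice the optimal margin, even if $\mu$ is known exactly.

### C. Linear Error Dynamics

For linear error dynamics, there is an exact threshold below which no margin is needed.

**Theorem 5 (Threshold and Uncertified Direction).** Let $V$ be an RTF with $\iota=0$, and let Assumptions 1 and 2 hold. Suppose $q=C\xi$, where $\xi$ is a subvector of $x$ with $\dot\xi=A\xi$. Let $\omega:=\max|\operatorname{Im}\lambda|$ over the eigenvalues of $A$.

(a) If $\omega\tau<\pi$, then (1) holds on $D$ with $M=(a_2/a_1)e^{(L+\beta)\tau}$. If also $\alpha_e\le e^{-(L+\beta)\tau}\alpha_e^*$, every trajectory from $S_V$ is safe.

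(b) For every $n\ge1$, $\beta>\alpha>0$ and $\omega,\tau>0$ with $\omega\tau\ge\pi$, there is such a loop, with $D=\mathbb R^N$, in which $S_V$ contains the initial state of an unsafe trajectory for every $\alpha_e$. The matrix $A+\beta I$ can be chosen Hurwitz. Alternatively, the error can be made unbounded.

(c) If the $\xi$-projection of $D$ contains a neighborhood of $0$, then for any $\tau$ there are a unit vector $\nu_0$ and a constant $c$ such that all trajectories satisfy

$$\|(I-\nu_0\nu_0^\top)q(t)\|\le c(1+t)^Ne^{-\beta t}\|\xi_0\|.$$

*Proof.* See Appendix E. ∎

## IV. Case Study

We evaluate system (4) in closed form, with the rates $\alpha=0.5$ and $\beta=2.45$ from the case study of [1]. Take $C_h=1$, $\iota=0$, $\tau=0.5$ s and $\phi(t)=b(1-\cos\Omega t)$, where $b=0.05$ m/s and $\Omega=2\pi/\tau$.

Starting from $z=\dot z=0$ and $\theta=0$, the error is $q=-\phi\,\mathbf e_1$, which vanishes twice per second. The barrier value is

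$$h(z(t))=-\frac b\alpha(1-e^{-\alpha t})+b\,\frac{\alpha\cos\Omega t+\Omega\sin\Omega t-\alpha e^{-\alpha t}}{\alpha^2+\Omega^2}.$$

The agent ends up between about $9.6$ and $10.4$ cm beyond the wall. The same is true from every other initial state.

The table gives the constants of Theorem 3. Its last column is the fraction of the asymptotic margin that (5) already forces at this horizon.

| $r$ | $\kappa_r$ | $1/(1+2\kappa_r(\beta\tau)^r)$ |
|---|---|---|
| 2 | $1/32$ | 0.914 |
| 3 | $1/192$ | 0.981 |
| 4 | $5/6144$ | 0.996 |

## V. Conclusion and Future Work

An RTF alone does not certify exact safety. Under Assumptions 1 and 2 and a smoothness bound, it certifies a margin, whose short-horizon behavior we determined. For linear error dynamics, it gives exact safety below a sharp frequency threshold.

Three questions remain open. We have not found the exact nonlinear margin at a fixed horizon. We treated positive offsets only for the Euclidean norm. Finally, Assumption 1 requires Lipschitz dynamics in error coordinates, which can fail when a nonsmooth safety filter is tracked without feedforward.

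## Appendix

### A. Proof of Theorem 2

With $q=\dot z+\alpha z$, system (4) becomes $\dot q=-\beta q-w(\theta)\mathbf e_1$ and $\dot z=-\alpha z+q$. Replacing $\theta$ by a large multiple makes $w$ $1$-Lipschitz, and the vector field is then $(\beta+1)$-Lipschitz. Assumption 2 is immediate.

In the original phase variable,

$$q(t)=e^{-\beta t}q_0-(1-e^{-\beta t})\iota\mathbf e_1+\psi(t)\mathbf e_1,\qquad\psi(t):=e^{-\beta t}\phi(\theta_0)-\phi(\theta_0+t). \tag{6}$$

For $x_0\in D$, this gives $\|q(t)\|\le R+\max\phi$. Hence $\alpha\|z(t)\|\le R+\max\phi$ for all $t$, which proves the reset condition.

Choose $t_1\in(0,\tau]$ with $\phi(\theta_0+t_1)=0$. Then $\psi(t_1)\ge0\ge\psi(\tau)$, so $\psi(t)=0$ for some $t\in[t_1,\tau]$. At that time,

$$\|q(t)\|\le e^{-\beta t}\|q_0\|+(1-e^{-\beta t})\iota\le R.$$

This proves both parts of (2).

Finally, every trajectory satisfies

$$z_1(t)=-\int_0^\infty e^{-\alpha s}\big(\iota+\phi(\theta_0+t-s)\big)\,ds+o(1).$$

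The leading term is continuous, periodic and strictly negative, with mean $-(\iota+\bar\phi)/\alpha$. ∎

### B. Proof of Proposition 1

Call any $t\ge0$ satisfying (2) a **return time**, and write $V_0:=V(x_0)$. Part (a) below follows the argument of [8] and [1, Appendix D]. Part (c) is the reset argument.

**Lemma 1.** Let $V$ be an RTF, let Assumption 1 hold, and let $x_0\in D$.

(a) Every interval $(T,T+\tau]$ with $T\ge0$ contains a return time. On a settled trajectory, $\|q\|\le\iota$ at every return time.

(b) For each return time $t$, there is a settled trajectory whose error $\tilde q$ satisfies
$$\|q(t+s)-\tilde q(s)\|\le e^{Ls-\beta t}V_0/a_1,\qquad s\ge0.$$

(c) On a settled trajectory, for all $0\le s\le T$ and every unit vector $\nu$, there is $t\in(T,T+\tau]$ with
$$\nu^\top q(t)\le\nu^\top q(s)+(e^{L(t-s)}-1)(\|q(s)\|+\iota).$$

*Proof.* (a) The set of return times is closed and contains $0$. Apply Definition 1 at its largest element in $[0,T]$. Composing the two inequalities gives a later return time, which must lie in $(T,T+\tau]$. On a settled trajectory $V_0\le\iota$, and the second claim follows from (2).

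(b) By (2), $\|q(t)\|\le\iota+e^{-\beta t}V_0/a_1$. Let $q'$ be the nearest point to $q(t)$ with $\|q'\|\le\iota$. The trajectory from $(q',\eta(t))$ is settled, and Grönwall's inequality gives the claim.

(c) Let $\tilde x$ start from $(\iota\nu,\eta(s))$. It is settled, so by (a) there is $t\in(T,T+\tau]$ with $\|\tilde q(t-s)\|\le\iota$. The difference $\delta(u):=x(s+u)-\tilde x(u)$ satisfies $\|\dot\delta\|\le L\|\delta\|$. Therefore $\|\delta(u)-\delta(0)\|\le(e^{Lu}-1)\|\delta(0)\|$. Taking the $\nu$-component of its error coordinates gives

$$\nu^\top q(t)-\nu^\top q(s)\le\nu^\top\tilde q(t-s)-\iota+(e^{L(t-s)}-1)\|q(s)-\iota\nu\|.$$

Since $\nu^\top\tilde q(t-s)\le\iota$, the claim follows. ∎

To prove Proposition 1, apply (b) at a return time in $[t-\tau,t]$. This gives the envelope. Substituting it in (3) yields

$$e^{\alpha t}h(z(t))\ge h(z_0)-e^{(L+\beta)\tau}V_0/\alpha_e^*-e^{\alpha t}C_h\mu/\alpha.$$

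Under the stated condition on $\alpha_e$, the first two terms have a nonnegative sum on $S_V$.

Now let $\iota=0$. If $\mu=0$, the envelope gives (1) with $M=(a_2/a_1)e^{(L+\beta)\tau}$. Conversely, (1) forces every settled error to vanish identically. ∎

### C. Proof of Theorem 3

*1) Lower bound.* In Theorem 2, take

$$\phi(t)=b\tau^r\Phi(t/\tau),\qquad b:=\frac{B-2\beta^r\iota}{1+2\kappa_r(\beta\tau)^r},$$

and use the RTF $a_1\|q\|$. By (6), settled trajectories satisfy, almost everywhere,

$$\|q^{(r)}\|\le b+\beta^r(2\iota+2\kappa_rb\tau^r)=B.$$

Thus (Sm) holds. States with $z=q=0$ belong to $S_V$, and

$$\iota+\bar\phi=\iota+\kappa_rb\tau^r=\frac{\iota+\kappa_rB\tau^r}{1+2\kappa_r(\beta\tau)^r}.$$

This proves (5).

*2) Bounds on settled errors.* Put $E:=\iota+B\tau^r$. There is a constant $c_r$, depending only on $r$, such that settled trajectories satisfy

$$\tau^j\|q^{(j)}(t)\|\le c_rE,\qquad0\le j<r,\quad t\ge0. \tag{7}$$

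To see this, choose return times $t_i\in(t+(2i-2)\tau,\,t+(2i-1)\tau]$ for $i=1,\dots,r$. They are at least $\tau$ apart. At each of them, the Taylor polynomial of $q$ at $t$ of degree $r-1$ has norm at most $\iota+B(2r\tau)^r/r!$. Lagrange's formula bounds its coefficients and gives (7).

If $\iota=0$, choose instead zeros $t_i\in(t+(i-1)\tau,\,t+i\tau]$. The interpolation remainder gives

$$\|q(t)\|\le\frac B{r!}\prod_{i=1}^r|t-t_i|\le B\tau^r.$$

Together with Proposition 1, this proves the last assertion of the theorem.

*3) An extremal inequality.* The next lemma is a one-sided, nonperiodic version of the Bohr–Favard inequality.

**Lemma 2.** Let $g:\mathbb R\to[0,\infty)$ be bounded, with $g^{(r-1)}$ $b$-Lipschitz. Suppose $g$ has a zero in every closed interval of length $1$. Then $g\le2\kappa_rb$, and $\int_Ig\le\kappa_rb(|I|+2)$ for every bounded interval $I$.

*Proof.* By scaling, and a limit if $b=0$, we may assume $b=1$. Let $Z$ be the zero set of $g$.

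Suppose $g\le2\kappa_rP^r$, and put $y:=\Phi_P^{-1}\circ g$, with values in $[0,P/2]$. Theorem 1(a) gives $|y'|\le1$ wherever $0<y<P/2$. Since $y$ is continuous, it is $1$-Lipschitz. Hence

$$y(t)\le\operatorname{dist}(t,Z)\le\tfrac12.$$

If $\sup g=2\kappa_rP^r$ with $P>1$, this gives $\sup g\le\Phi_P(\frac12)<2\kappa_rP^r$, a contradiction. So $g\le2\kappa_r$, and taking $P=1$ gives $g(t)\le\Phi(\operatorname{dist}(t,Z))$.

A component of $\{g>0\}$ has length $l\le1$. The integral of $g$ over it is at most $2\int_0^{l/2}\Phi\le\kappa_rl$, because $\Phi$ increases on $[0,\frac12]$ and has mean $\kappa_r$ there. The components that meet $I$ have total length at most $|I|+2$. ∎

*4) The mean of a settled error.*

**Lemma 3.** Let $q_k$ be settled errors of loops in the class defining $\Delta_r(\tau_k,\iota_k)$, and put $E_k:=\iota_k+B\tau_k^r$. If $T_k\to0$ and $H_k:=T_k/\tau_k\to\infty$, then

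$$\Big\|\frac1{T_k}\int_0^{T_k}q_k\,dt\Big\|\le\iota_k+\kappa_rB\tau_k^r+o(E_k).$$

*Proof.* Put $i_k:=\iota_k/E_k$ and $b_k:=B\tau_k^r/E_k$. If the claim fails, there are $\delta>0$, a subsequence and unit vectors $\nu_k$ such that

$$f_k(t):=\nu_k^\top q_k(\tau_kt)/E_k$$

has mean greater than $i_k+\kappa_rb_k+2\delta$ on $[0,H_k]$. We may assume $b_k\to b\in[0,1]$. By (7), $|f_k|\le c_r$.

Fix $\ell>2\kappa_r/\delta$. Divide $[0,H_k]$ into cells of length $\ell$ and one shorter remainder. Call a cell *heavy* if the mean of $f_k$ on it exceeds $i_k+\kappa_rb_k+\delta$. There are at least $\delta H_k/(c_r\ell)-1$ heavy cells.

We next find a heavy cell near which the running minimum

$$m_k(t):=\min_{[0,t]}f_k\le f_k(0)\le i_k$$

is almost constant. This function is nonincreasing, with total variation at most $2c_r$. Put $W_k:=\sqrt{H_k}$. Summed over the left endpoints $s\ge W_k$ of cells, the drops $m_k(s-W_k)-m_k(s+W_k)$ total at most $2c_r(2W_k/\ell+1)$. Only $O(W_k)$ cells start before $W_k$. Hence some heavy cell $[s_k,s_k+\ell]$ with $s_k\ge W_k$ has a drop of $O(1/W_k)$.

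Define

$$g_k(t):=f_k(s_k+t)-m_k(s_k+W_k),\qquad|t|\le W_k.$$

Then $g_k\ge0$, and its mean on $[0,\ell]$ exceeds $\kappa_rb_k+\delta$. Apply Lemma 1(c) at a minimizer of $f_k$ on $[0,s_k-W_k]$. Since $s_k+W_k\le2H_k$, every closed unit interval in $[-W_k,W_k]$ contains a point where

$$g_k\le O(1/W_k)+(e^{2LT_k}-1)(c_r+1)=o(1).$$

By (7), (Sm) and the Arzelà–Ascoli theorem, a subsequence of $g_k$ converges in $C^{r-1}_{\rm loc}(\mathbb R)$. Its limit $g$ satisfies the hypotheses of Lemma 2. Therefore

$$(\kappa_rb+\delta)\ell\le\int_0^\ell g\le\kappa_rb(\ell+2),$$

which contradicts the choice of $\ell$. ∎

*5) Upper bound.* Let $x_0\in S_V$, $T:=\sqrt\tau$ and $T':=T+\tau$. Choose return times $t_0=0$ and $t_{j+1}\in(t_j+T,\,t_j+T']$. By Lemma 1(b), on the block $[t_j,t_{j+1}]$ we can write

$$q(s)=\tilde q_j(s-t_j)+\rho(s),\qquad\|\rho(s)\|\le e^{(L+\beta)T'}e^{-\beta s}V_0/a_1,$$

where $\tilde q_j$ is a settled error. The integral in (3) has three parts.

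First, $\rho$ contributes at least $-e^{(L+\beta)T'}V_0/\alpha_e^*$. Since $\alpha_e<\alpha_e^*$, this is at least $-h(z_0)$ for small $\tau$.

Second, consider a complete block in $[0,t]$. On it, $e^{\alpha s}\nabla h(z(s))$ differs from its value at $t_j$ by $e^{\alpha t_j}O(T')$. By (7) and Lemma 3, $\tilde q_j$ contributes at least

$$-C_h\big(\iota+\kappa_rB\tau^r+o(E)\big)\,e^{\alpha t_j}(t_{j+1}-t_j).$$

The error term is uniform over loops, offsets and blocks, because Lemma 3 allows arbitrary sequences. The factors $e^{\alpha t_j}(t_{j+1}-t_j)$ sum to at most $e^{\alpha t}/\alpha$.

Third, the settled error on the final incomplete block contributes at least $-e^{\alpha t}C_hc_rET'$.

Adding these estimates gives

$$h(z(t))\ge-\frac{C_h}\alpha\big(\iota+\kappa_rB\tau^r+o(E)\big).$$

Since $E\le(\iota+\kappa_rB\tau^r)/\kappa_r$, this matches (5). ∎

### D. Proof of Theorem 4

*1) Lower bound.* In Theorem 2, take $\iota=0$ and $\phi(t)=b(1-\cos(2\pi t/\tau))$, with $b:=\frac B4e^{-2\pi\sigma/\tau}$. If $\beta\tau\le2\pi$, then (6) shows that settled trajectories satisfy

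$$\|q^{(j)}\|\le4b(2\pi/\tau)^j\le B\,j!\,\sigma^{-j}.$$

The last step is $y^j\le j!\,e^y$ with $y=2\pi\sigma/\tau$. Thus (An) holds, and $\bar\phi=b$ gives the lower bound.

*2) Normalization.* Fix $\Omega\in(0,2\pi)$. By Proposition 1, it suffices to show that $\mu\le Be^{-\Omega\sigma/\tau}$ throughout the class when $\tau$ is small.

Suppose not. Along a sequence $\tau\to0$, there are settled errors with $m:=\sup_t\|q(t)\|>Be^{-\Omega R}$, where now $R:=\sigma/\tau$. The functions $p(t):=q(\tau t)/m$ satisfy

$$\sup_t\|p(t)\|=1,\qquad\|p^{(j)}\|\le e^{\Omega R}j!\,R^{-j}.$$

*3) Derivative bounds away from $t=0$.* Fix an integer $\ell\ge1$ with $\Omega':=\Omega+2/\ell<2\pi$, and put $d:=\lceil\Omega'R\rceil$. We use a standard convolution cutoff (see [12, Chapter 1]). Let $\chi$ be the convolution of $\mathbf 1_{[0,\infty)}$ with $d$ copies of $\ell^{-1}\mathbf 1_{[0,\ell]}$. Then $\chi=0$ for $t\le0$, $\chi=1$ for $t\ge d\ell$, and $|\chi^{(i)}|\le(2/\ell)^i$ for $0\le i\le d$.

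Extend $\chi p$ by zero to $\mathbb R$. Leibniz's rule gives

$$\|(\chi p)^{(d)}\|\le e^{\Omega R}\,d!\,R^{-d}\sum_{i=0}^d\frac{(2R/\ell)^i}{i!}\le e^{\Omega'R}\,d!\,R^{-d}.$$

By Stirling's formula, the $d$-th root of the right side tends to $\Omega'$. Apply Theorem 1(b), with order $d$, to each scalar projection of $\chi p$. For every fixed $j\ge1$, we obtain

$$\sup_{t\ge d\ell}\|p^{(j)}(t)\|\le\frac\pi2(\Omega'+o(1))^j. \tag{8}$$

*4) The amplitude persists.* Lemma 1(c) with $\nu=-p(s)/\|p(s)\|$ gives a time $s'\in(s+1,s+2]$ with

$$\|p(s')\|\ge(2-e^{2L\tau})\|p(s)\|.$$

Start where $\|p\|\ge\frac12$ and repeat this $2d\ell$ times. We reach a time $s_*\ge2d\ell$ with

$$\|p(s_*)\|\ge\tfrac12(2-e^{2L\tau})^{2d\ell}\ge c>0.$$

The constant $c$ is independent of small $\tau$, because $d\tau$ is bounded.

*5) Passing to the limit.* Let $\nu:=p(s_*)/\|p(s_*)\|$. By (8) and $s_*-d\ell\to\infty$, a subsequence of $\nu^\top p(s_*+\cdot)$ converges in $C^\infty_{\rm loc}(\mathbb R)$. Its limit $f$ satisfies

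$$|f|\le1,\qquad f(0)\ge c,\qquad\|f^{(j)}\|_\infty\le\tfrac\pi2(\Omega')^j.$$

By Lemma 1(a), $f$ has a zero. Lemma 1(c), applied with $\nu$ and with $-\nu$, gives in the limit

$$\min_{[T,T+1]}f\le f(s)\le\max_{[T,T+1]}f\qquad\text{for all }s\le T.$$

Let $f_*$ be a $C^\infty_{\rm loc}$ limit of translates $f(T_i+\cdot)$ with $T_i\to\infty$. On every closed unit interval, $f_*$ has minimum $\inf f\le0$ and maximum $\sup f\ge c$. Lemma 2 therefore applies to $g:=f_*-\inf f$ with every order $j\ge2$, and gives

$$c\le\sup g\le\pi K_j\big(\Omega'/2\pi\big)^j.$$

The right side tends to $0$ as $j\to\infty$, a contradiction. ∎

### E. Proof of Theorem 5

*1) Below the threshold.* Let $f$ be a component of a settled error. By Lemma 1(a), it has a zero in every window of length $\tau$. If $f\not\equiv0$, its dominant terms give

$$f(t)=t^me^{\gamma t}\big(g(t)+o(1)\big),$$

where $g$ is a nonzero real trigonometric sum with frequencies in $[-\omega,\omega]$. By simultaneous Dirichlet approximation, there are $T_i\to\infty$ with $g(T_i+\cdot)\to g$ uniformly. Hence $g$ has a zero in every closed interval of length $\tau$.

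A real, bounded function on $\mathbb R$ that extends to an entire function of exponential type at most $\omega$ satisfies $g'^2+\omega^2g^2\le\omega^2\|g\|_\infty^2$ [13]. Thus $\arcsin(g/\|g\|_\infty)$ is $\omega$-Lipschitz. Since $\omega\tau<\pi$,

$$\|g\|_\infty\le\|g\|_\infty\sin(\omega\tau/2)<\|g\|_\infty,$$

a contradiction. So $\mu=0$, and Proposition 1 and its proof give (a).

*2) At and above the threshold.* Take $h=C_hz_1$, any $\gamma\in\mathbb R$, and

$$\dot z=-\alpha z+q,\qquad\ddot q_1=2\gamma\dot q_1-(\gamma^2+\omega^2)q_1,\qquad\dot q_i=-\beta q_i\quad(i\ge2).$$

Every solution has $q_1(t)=0$ for some $t\in(0,\pi/\omega]$. At that time $\|q(t)\|\le e^{-\beta t}\|q_0\|$, so $\|q\|$ is an RTF.

A state with $z=q=0$ and $\dot q_1<0$ lies in $S_V$, and its trajectory has $h<0$ for small $t>0$. If $\gamma<-\beta$, we may replace $-\beta q_i$ by $\gamma q_i$ for $i\ge2$. This preserves the RTF and makes $A+\beta I$ Hurwitz. If $\gamma>0$, the error is unbounded. This proves (b).

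*3) All but one direction.* Pass to the observable quotient of $(C,A)$, so that $Cv\ne0$ for every eigenvector $v$. Put $A_\beta:=A+\beta I$ and $y(t):=Ce^{A_\beta t}\xi=e^{\beta t}q(t)$. By Lemma 1(a) and scaling,

$$\liminf_{t\to\infty}\|y(t)\|<\infty\qquad\text{for every real }\xi. \tag{9}$$

If $A_\beta$ has no eigenvalue with positive real part, (c) is immediate. Otherwise, let $v_0$ be an eigenvector whose eigenvalue $\gamma_0+i\omega_0$ has the largest real part. If $\operatorname{Re}Cv_0$ and $\operatorname{Im}Cv_0$ were independent, $\xi=\operatorname{Re}v_0$ would violate (9). We can therefore scale $v_0$ so that $\nu_0:=Cv_0$ is a real unit vector.

It suffices to show that $Cv\in\mathbb C\nu_0$ for every generalized eigenvector $v$ whose eigenvalue $\lambda=\gamma+i\omega_1$ has $\gamma>0$. The remaining modes contribute only polynomial growth to $y$.

Suppose some $v$ fails this. Replacing it by the last failing vector in its Jordan chain, we may assume $C(A_\beta-\lambda I)^jv\in\mathbb C\nu_0$ for all $j\ge1$. Choose a real $\nu\perp\nu_0$ with $\nu^\top Cv\ne0$, and scale $v$ so that $\nu^\top Cv=1$. For $\zeta$ in the complex unit disk, the initial state $\xi=\operatorname{Re}(v+\zeta v_0)$ gives

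$$\nu^\top y(t)=e^{\gamma t}\cos\omega_1t,\qquad e^{-\gamma_0t}\nu_0^\top y(t)=\operatorname{Re}(\zeta e^{i\omega_0t})+G(t).$$

Here $G$ is independent of $\zeta$, and $G'$ grows at most polynomially.

By (9), $y$ is bounded along some sequence $t_i\to\infty$. The first identity forces $\omega_1\ne0$. It also places each $t_i$ within $O(e^{-\gamma t_i})$ of a point $s_m:=(m+\frac12)\pi/|\omega_1|$. Since $\gamma_0\ge\gamma$, the second identity then shows that every $\zeta$ satisfies

$$\big|\operatorname{Re}(\zeta e^{i\omega_0s_m})+G(s_m)\big|\le e^{-\gamma s_m/2}$$

for infinitely many $m\ge0$.

For each $m$, this inequality defines a subset of the disk of area at most $4e^{-\gamma s_m/2}$. These areas are summable. By the Borel–Cantelli lemma, almost every $\zeta$ satisfies only finitely many of the inequalities. This contradiction proves (c). ∎
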